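\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}

\title[The exponential complexity of secure state-reconstruction]{On the Exponential Complexity of Secure State-Reconstruction with Vector-Valued Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

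\begin{document}

\begin{abstract}
Consider a real linear system with $N$ vector-valued sensors that stays observable after any $r$ of them are removed. If $s\le r/2$ sensors are attacked, a random search recovers the state after an expected number of at most $R=\binom Ns/\binom rs$ subset tests. We ask whether any algorithm can do better. Our answer is an unconditional equivalence. Let $2^{\sigma\nu}$ be the optimal exponential rate at which randomized algorithms can decide whether a matrix that is affine in $\nu$ Boolean variables loses rank. We prove that the optimal rate for state reconstruction is $R^\sigma$, provided that $s\to\infty$, that $r/s$ and $N/(N-r)$ are bounded, and that the parameters vary regularly with $N$. The same constant $\sigma$ governs the cost of checking sparse observability. For $2s$-sparse observable systems, the optimal rate in the worst case over $s$ is $(5/4)^{\sigma N}$. We have $\sigma=1$, so that subset search has the optimal exponent, unless satisfiability of arbitrary Boolean formulas can be decided exponentially faster than by enumeration.
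\end{abstract}

\maketitle

\section{INTRODUCTION}

A controller in a cyber-physical system may have to work with sensors that an adversary has compromised. The Secure State-Reconstruction (SSR) problem asks for the state of a linear plant when $s$ of its $N$ sensors report arbitrary values. The state is determined under every such attack exactly when the plant is $2s$-sparse observable, that is, observable after the removal of any $2s$ sensors~\cite{Fawzi,Chong,Shoukry}.

Algorithms for this problem trade generality against speed. Convex relaxations~\cite{Fawzi} are fast, but need more than sparse observability. Methods that work for every sparse observable plant search over subsets of sensors, either directly~\cite{Chong} or with the help of satisfiability solvers~\cite{SMT}, set covers~\cite{LuYang}, or graph search~\cite{Luo}. When any $r\ge 2s$ sensors can be removed, one can discard $r$ sensors at random until all the attacked ones are among them. This is Prange's method from coding theory~\cite{Prange}, and the expected number of attempts is at most
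\begin{equation}\label{eq:R}
R=R(N,s,r)=\binom Ns\Big/\binom rs .
\end{equation}

Mao, Mitra, Sundaram and Tabuada~\cite{Mao} studied when such a search can be avoided. They proved that SSR is NP-hard in general and that checking sparse observability is coNP-complete (see also~\cite{Zhang}). They solved SSR in polynomial time for $2s$-sparse observable plants whose eigenvalues have geometric multiplicity one, and they conjectured that sparse observability alone leaves it intractable.

Related hardness results are now available for codes. Kudria and Luo~\cite{Kudria} treat decoding within half the minimum distance over finite fields. The minimum distance of a real code, which determines the sparse observability index when $\bA=\bI$, is hard to approximate~\cite{BGLR,Hair}. These results concern polynomial time, and do not identify the exponential rate. Finer lower bounds for decoding and sparse regression appear in~\cite{SV,Gupte,Gupta}. They are conditional, mostly on the Exponential Time Hypothesis (ETH) or its strong version, and do not treat the promise $r\ge2s$. To our knowledge, the literature does not tell us whether~\eqref{eq:R} reflects the problem or only the method.

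We settle this up to one constant that does not depend on $N$, $s$ or $r$. Let $\sigma\in[0,1]$ be the optimal exponent of the following \emph{Boolean degeneracy} problem: decide whether $\bM_0+z_1\bM_1+\dots+z_\nu\bM_\nu$ has a nontrivial kernel for some $z\in\{0,1\}^\nu$. All statements below concern randomized algorithms and, as in the model of~\cite{Mao}, sensors that may be vector-valued. We prove the following.
\begin{enumerate}
\item For all $s\le r<N$ and every $\varepsilon>0$, SSR for $r$-sparse observable plants can be solved in time $R^{\sigma+\varepsilon}$ times a polynomial.
\item No exponent below $\sigma$ is possible in any regular regime of the parameters (Definition~\ref{def:regular}). This includes $s=\lfloor\alpha N\rfloor$, $r=2s$, for every $0<\alpha<1/2$.
\item The same two statements hold for distinguishing $r$-sparse observable plants from plants that are not $s$-sparse observable. The case $r=s$ is the problem of checking sparse observability.
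\item We have $\sigma=1$ unless, for some $\varepsilon>0$, satisfiability of arbitrary Boolean formulas in $\nu$ variables can be decided in time $2^{(1-\varepsilon)\nu}$ times a polynomial.
\end{enumerate}

In other words, sensor redundancy shortens the search by the factor $\binom rs$, and the search that remains is as hard as any search of that length whose test is a rank condition. An improved exponent at a single regular choice of attack fraction and redundancy would give the same exponent at all the others, and for formula satisfiability. We do not determine $\sigma$. We also make no use of ETH or its strong version, which matters because refutations of ETH have recently been reported (see the introduction of~\cite{Hair}).

The proof borrows several known ideas. Linearizing polynomial equations on a random kernel, so that sparse vectors come from true solutions, is the method of Bhattiprolu, Guruswami, Lee and Ren~\cite{BGLR}, who build on Austrin and Khot~\cite{AK}. Our linearization is a signed version of that in~\cite{SA}, and uniqueness comes from isolation~\cite{VV,MVV}. The new ingredient is a layered encoding that stores almost $\log R$ bits in the set of attacked sensors, and that linear algebra can decode from \emph{every} set of $N-r$ unattacked sensors. It draws on superimposed codes~\cite{KS} and on successive decoding~\cite{Cover}.

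Section~\ref{sec:prelim} collects two tools, and Section~\ref{sec:form} states the problems and the main theorem. The lower bound is proved in Section~\ref{sec:hard} and the upper bound in Section~\ref{sec:easy}. Section~\ref{sec:conn} draws the consequences for satisfiability and for system matrices other than the identity. Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES AND NOTATIONS}\label{sec:prelim}

Logarithms are in base two. Input data are rational and written in binary, and $\ell$ denotes the length of the input. Algorithms are randomized and err with probability at most $1/3$ on inputs that satisfy the stated promise. A matrix is \emph{degenerate} if it does not have full column rank.

\begin{lemma}[Isolating lemma~\cite{MVV}]\label{lem:iso}
Let $\mathcal F$ be a nonempty family of subsets of a finite set $\cL$. Give the elements of $\cL$ independent weights, uniform in $\{1,\dots,2|\cL|\}$. With probability at least $1/2$, exactly one member of $\mathcal F$ has minimum total weight.
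\end{lemma}

We will compute functions by interconnecting linear equations. A \emph{realization} of $f:\{0,1\}^\nu\to\mathbb Q$ is a system of homogeneous linear equations whose coefficients are affine in $z$, with two designated unknowns called the input and the output. We require that, for every $z\in\{0,1\}^\nu$ and every value $\tau$ of the input, the system has exactly one solution, and that its output is $\tau f(z)$. Affine functions have realizations with one equation. The next lemma is a form of Valiant's construction~\cite{Valiant}.

\begin{lemma}\label{lem:gain}
\leavevmode
\begin{enumerate}
\item Let the edges of an acyclic directed graph carry functions with given realizations. The sum, over all paths from a source to a sink, of the product of the functions on the path has a realization. Its number of equations and unknowns is the total for the edges plus a number linear in the size of the graph.
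\item If the equation ``output $=0$'' is appended to a realization of $f$, the coefficient matrix is degenerate at $z\in\{0,1\}^\nu$ if and only if $f(z)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), introduce an unknown for each node. Equate the input of each edge with the unknown at its tail. Equate the unknown at each node other than the source with the sum of the outputs of its incoming edges. Solving in topological order proves the claim. For (2), the only solution with input zero is the zero solution, and a solution with nonzero input exists exactly when $f(z)=0$.
\end{proof}

In particular, we can realize sums and products. A $\{0,1\}$-valued function of $b$ of the variables is a sum of at most $2^b$ products of literals, so it has a realization with $2^{O(b)}$ equations and unknowns.

\section{PROBLEM FORMULATION}\label{sec:form}

\subsection{System Model}
We use the model of~\cite{Mao}:
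\[
\bx(k+1)=\bA\bx(k),\qquad \mathbf y_i(k)=\bC_i\bx(k)+\mathbf e_i(k),\qquad i=1,\dots,N,
\]
with $\bx(k)\in\mathbb R^n$ and $\mathbf y_i(k)\in\mathbb R^{p_i}$. The signal $\mathbf e_i$ is zero unless sensor $i$ is attacked. Stacking the outputs of sensor $i$ up to its observability index gives $\bY_i=\cO_i\bx(0)+\mathbf E_i$, where $\cO_i$ is the observability matrix of $(\bA,\bC_i)$. If $\bA=\bI$, then $\cO_i=\bC_i$.

Sensor $i$ \emph{sees} a state $\bx$ if $\cO_i\bx\ne0$. The system is \emph{$r$-sparse observable} if every nonzero state is seen by more than $r$ sensors. Equivalently, its sparse observability index is at least $r$.

\subsection{Reconstruction and Verification}
Let $1\le s\le r<N$.

\begin{problem}[SSR under sparse observability]\label{pr:ssr}\leavevmode\\
{\bf Input:} An $r$-sparse observable system with $N$ sensors, and vectors $\bY_i$ produced under an attack on at most $s$ sensors.\\
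{\bf Question:} Find $\bx$ such that $\bY_i=\cO_i\bx$ for all but at most $s$ sensors.
\end{problem}

If $r\ge 2s$, the only answer is the true initial state.

\begin{problem}[Verifying sparse observability]\label{pr:check}\leavevmode\\
{\bf Input:} A system with $N$ sensors that is either $r$-sparse observable or not $s$-sparse observable.\\
{\bf Question:} Which of the two cases holds?
\end{problem}

For $r=s$ every system is a valid input. For $r>s$ we are asked to approximate the sparse observability index.

A uniformly random set of $r$ sensors contains a given set of $s$ sensors with probability $1/R$. Both problems can therefore be solved in time $R\,\ell^{O(1)}$. One repeatedly discards $r$ random sensors, solves the linear equations of the others, and checks the result.

\subsection{Boolean Degeneracy and the Main Theorem}

\begin{problem}[Boolean degeneracy]\label{pr:bd}\leavevmode\\
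{\bf Input:} Rational matrices $\bM_0,\dots,\bM_\nu$ of the same size.\\
{\bf Question:} Is $\bM(z)=\bM_0+\sum_i z_i\bM_i$ degenerate for some $z\in\{0,1\}^\nu$?
\end{problem}

We denote by $\sigma$ the infimum of the numbers $a\ge0$ such that Problem~\ref{pr:bd} can be solved in time $2^{a\nu}\ell^{O(1)}$. Enumeration gives $\sigma\le1$. By fixing one variable at a time, a decision algorithm also finds $z$, with polynomial overhead.

\begin{definition}[Regular regime]\label{def:regular}
A pair of polynomial-time computable functions $s=s(N)$, $r=r(N)$ is a \emph{regular regime} if:
\begin{enumerate}
\item $s(N)\to\infty$;
\item there is an integer $K\ge2$ such that $s\le r\le Ks$ and $r\le(1-1/K)N$ for all large $N$;
\item $\log R_{N+1}/\log R_N\to1$, where $R_N=R(N,s(N),r(N))$.
\end{enumerate}
\end{definition}

For instance, $s=\lfloor\alpha N\rfloor$, $r=\lfloor\rho N\rfloor$ is regular for rational $0<\alpha\le\rho<1$. So is $r=2s$ with $s=\lceil\log N\rceil$, with $s=\lceil\sqrt N\rceil$, or with $s=\lfloor\alpha N\rfloor$ for rational $0<\alpha<1/2$. Attack fractions are taken to be rational throughout the paper.

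\begin{theorem}\label{thm:main}
Fix a regular regime. For each of Problems~\ref{pr:ssr} and~\ref{pr:check}, the infimum of the numbers $a\ge0$ such that the problem can be solved in time $R^a\ell^{O(1)}$ is equal to $\sigma$. The infimum is the same if the inputs are restricted to $\bA=\bI$.
\end{theorem}

The two inequalities are Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\section{SSR IS AS HARD AS BOOLEAN DEGENERACY}\label{sec:hard}

The reduction encodes $z$ in the set of attacked sensors. Suppose that $h$ attacked sensors have been chosen, all inside a set $S$ of size $r$. A further random sensor falls in $S$ with probability $(r-h)/(N-h)$. To someone who knows $S$, it can therefore convey about
\[
\theta(h)=\log\frac{N-h}{r-h}
\]
bits. The function $\theta$ is increasing, and
\begin{equation}\label{eq:sum}
\sum_{h=0}^{s-1}\theta(h)=\log R .
\end{equation}
We approximate this sum with a constant number $G$ of layers. Each layer is spread over all the sensors, so only the size of $S$ matters. A layer is decoded after the sensors used by the earlier layers have been deleted from $S$.

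\subsection{Parameters}
Fix a regular regime, put $\kappa=K^2+K+1$, and fix an integer $G\ge2\kappa$. In this section $N$ is large, and implicit constants may depend on $K$ and $G$. Let
\[
\delta=\log(N/r),\qquad \Delta=s\delta .
\]
We have $\delta\ge(\log e)/K$, and $\Delta\le\log R$ by~\eqref{eq:sum}. Moreover $\Delta/\log N\to\infty$. Indeed, if $s\ge\sqrt N$ then $\Delta\ge\sqrt N/K$, and otherwise $\Delta\ge s\log(\sqrt N/K)$. The number of sets of at most $r$ sensors is at most
\begin{equation}\label{eq:sets}
(eN/r)^r\le 2^{Ks(1+K)\delta}=2^{(\kappa-1)\Delta}.
\end{equation}
Define
\[
w=\Big\lfloor\frac{\Delta}{4G^2\log N}\Big\rfloor,\quad
L=\Big\lceil\frac{G\kappa s}{w}\Big\rceil,\quad
m=\Big\lfloor\frac{s}{GL}\Big\rfloor,\quad u=mL,\quad D=8G^2\kappa+2 .
\]
Since $w\to\infty$ and $w\le s$, we have $L\le 2G\kappa s/w$. For large $N$ it follows that
\begin{gather}
\frac{\Delta}{8G^2}\le w\log N\le\frac{\Delta}{4G^2},\qquad
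4G^3\kappa\log N\le L\delta\le16G^3\kappa\log N,\label{eq:par1}\\
L\le \frac{s}{G^2},\qquad 1\le m\le\frac{w}{G^2\kappa},\qquad \frac sG-L\le u\le\frac sG .\label{eq:par2}
\end{gather}
For $j=1,\dots,G$, put $r_j=r-(j-1)u$, which is at least $r/G$, and
\[
b_j=\Big\lfloor L\Big(\theta\big((j-1)u\big)-\frac{\kappa\delta}{G}\Big)\Big\rfloor,\qquad
n_j=\Big\lceil N\Big(\frac{N}{N-ju}\Big)^{L}\Big\rceil .
\]
Each $b_j$ is positive, because $\theta\ge\delta$ and $G\ge2\kappa$. Layer $j$ will carry $mb_j$ bits, so the total is $\nu_0=m(b_1+\dots+b_G)$.

\begin{lemma}\label{lem:par}
For every $j$,
\begin{equation}\label{eq:mean}
2^{b_j}n_j(r_j/N)^L\le2^{-L\delta/G},
\end{equation}
and $2^{b_j}n_j=N^{O(1)}$. Furthermore $\nu_0\ge(1-\gamma)\log R$, where
\[
\gamma=\frac{\kappa+3+2K\log(eGK)}{G}.
\]
\end{lemma}

\begin{proof}
Since $u\le N/G$ and $N-ju\ge N-r\ge N/K$,
\[
\frac{N-(j-1)u}{N-ju}\le1+\frac KG\le2^{K^2\delta/G}.
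\]
We also have $n_j\le2N(N/(N-ju))^L$. The left side of~\eqref{eq:mean} is therefore at most
\[
2N\cdot2^{(K^2-\kappa)L\delta/G}\le 2N\cdot 2^{-2L\delta/G}.
\]
By~\eqref{eq:par1}, $2N\le2^{L\delta/G}$, and~\eqref{eq:mean} follows. It implies
\[
2^{b_j}n_j\le(GN/r)^L\le 2^{L\delta(1+K\log G)}=N^{O(1)}.
\]

Next, $Gu\le s$ and $Gm\le\Delta/G$. As $\theta$ is increasing,
\[
\nu_0\ge u\sum_{j=1}^G\theta\big((j-1)u\big)-\frac{(\kappa+1)\Delta}{G}
\ge\sum_{h<(G-1)u}\theta(h)-\frac{(\kappa+1)\Delta}{G}.
\]
The last sum omits $v=s-(G-1)u$ terms of~\eqref{eq:sum}, and $v\le2s/G$ by~\eqref{eq:par2}. Since $r-h\ge s-h$, these terms add up to at most
\[
\log\frac{N^v}{v!}\le v\log\frac{eN}{v}\le\frac{2s}{G}\big(\delta+\log(eGK)\big)\le\frac{2\Delta}{G}\big(1+K\log(eGK)\big).
\]
The bound on $\nu_0$ now follows from $\Delta\le\log R$.
\end{proof}

\subsection{Encoding Bits in the Attacked Set}
Each layer has $m$ \emph{slots}. Divide the $\nu_0$ Boolean variables among the slots, giving $b_j$ of them to each slot of layer $j$. Such a slot has its own set of $2^{b_j}n_j$ \emph{labels}, with $n_j$ labels for each assignment of its variables. Let $\cL$ be the set of all labels. By Lemma~\ref{lem:par}, $|\cL|=N^{O(1)}$.

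We make two random choices, with all draws independent and uniform.
\begin{itemize}
\item Each label receives a \emph{footprint}, which is a set of $L$ sensors.
\item Each layer $j$ receives a matrix $\bH_j$ with entries in $\{1,\dots,N\}$. It has $2w$ rows and one column for each label of the layer.
\end{itemize}
A \emph{selection} is a choice of one label in each slot such that the chosen footprints are pairwise disjoint. We identify it with its indicator vector $\pi\in\{0,1\}^{\cL}$. Its footprints cover $Gu\le s$ sensors, and its labels spell an assignment $z(\pi)\in\{0,1\}^{\nu_0}$. The map $z(\cdot)$ extends linearly to $y\in\mathbb R^\cL$: a coordinate of $z(y)$ is the sum of $y_a$ over the labels $a$ that set this coordinate to $1$.

\begin{lemma}\label{lem:random}
Fix $z^*\in\{0,1\}^{\nu_0}$. With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(P1)] For every $j$ and every set $S$ of at most $r_j$ sensors, consider the labels of layer $j$ whose footprints lie in $S$. The submatrix of $\bH_j$ formed by their columns has a kernel of dimension at most $D-2$.
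\item[(P2)] There is a selection that spells $z^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$ and $S$. A footprint lies in $S$ with probability at most $(r_j/N)^L$. By~\eqref{eq:mean}, the probability that at least $w$ footprints of layer $j$ do so is at most
\[
\frac{(m2^{-L\delta/G})^w}{w!}\le\Big(\frac{em}{w}\Big)^w2^{-Lw\delta/G}\le2^{-\kappa\Delta}.
\]
Suppose there are fewer than $w$ of them, and expose their columns one at a time. A subspace of dimension at most $w$ projects injectively onto some $w$ coordinates. It thus contains at most $N^w$ of the $N^{2w}$ possible columns. Hence each column lies in the span of the earlier ones with conditional probability at most $N^{-w}$. By~\eqref{eq:par1}, this happens $D-1$ or more times with probability at most
\[
2^wN^{-(D-1)w}\le N^{-(D-2)w}\le2^{-\kappa\Delta}.
\]
A union bound using~\eqref{eq:sets} shows that (P1) fails with probability at most $2G\,2^{-\Delta}$.

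For (P2), fill the slots in order, layer by layer. When we reach a slot of layer $j$, at most $ju-L$ sensors are covered. A new footprint avoids them with probability at least $((N-ju)/N)^L$. The slot has $n_j$ labels that agree with $z^*$, and the probability that none of them can be used is at most $e^{-N}$. There are at most $N$ slots.
\end{proof}

\subsection{The System}
Let $\bM(z)$ be an instance of Problem~\ref{pr:bd} with $\nu_0$ variables and $q$ columns. The system also depends on integer weights $\omega_a$ for $a\in\cL$, an integer $\omega_0$, and integer vectors $\mathbf c_1,\dots,\mathbf c_G$ of length $2w$. These will be chosen in Section~\ref{sec:reduction}.

Introduce a variable $y_a$ for each label, and let $y^{(j)}$ be the vector of variables of layer $j$. Let $\cE$ consist of the following polynomials:
\begin{enumerate}
\item[(E1)] $y_a^2-y_a$, for every label $a$;
\item[(E2)] $\sum_{a\in B}y_a-1$, for the set $B$ of labels of every slot;
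\item[(E3)] $y_ay_{a'}$, for distinct labels whose footprints intersect;
\item[(E4)] the entries of $\bH_jy^{(j)}-\mathbf c_j$, for every $j$;
\item[(E5)] $\sum_a\omega_ay_a-\omega_0$.
\end{enumerate}
The common zeros of (E1)--(E3) are the selections. A selection is \emph{admissible} if it is also a zero of (E4) and (E5).

Write $\deg_j f$ for the total degree of a polynomial $f$ in $y^{(j)}$. Every $p\in\cE$ has $\deg_jp\le2$ for all $j$. Let $\cP$ be the space of real polynomials with $\deg_jf\le D$ for all $j$. Its dimension is at most $(|\cL|+1)^{DG}=N^{O(1)}$.

The state space $W$ consists of the linear maps $T=(T_1,\dots,T_q):\cP\to\mathbb R^q$ that satisfy two conditions. First,
\begin{equation}\label{eq:W1}
T(pf)=0\qquad\text{whenever }p\in\cE\text{ and }pf\in\cP .
\end{equation}
Second, for every row index $e$ of $\bM$,
\begin{equation}\label{eq:W2}
\sum_{l=1}^qT_l\big(\bM(z(y))_{el}\,f\big)=0\qquad\text{whenever }\deg_jf\le D-1\text{ for all }j .
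\end{equation}
The system matrix is the identity. The output $\bC_iT$ of sensor $i$ is the list of the vectors $T(y_af)$. Here $a$ ranges over the labels whose footprints contain $i$, and $f$ ranges over the monomials with $y_af\in\cP$.

It suffices to impose~\eqref{eq:W1} and~\eqref{eq:W2} for monomials $f$. Gaussian elimination therefore gives a rational basis of $W$, and the matrices $\bC_i$ in this basis, in time $(N\ell)^{O(1)}$.

If $\pi$ is admissible and $\bv\in\ker\bM(z(\pi))$, then
\[
T^{\pi,\bv}(f)=f(\pi)\,\bv
\]
defines an element of $W$. Only sensors in the footprints of $\pi$ can see it, and there are at most $s$ of them.

\subsection{States Seen by Few Sensors}
The next lemma is the main step. It says that no other states are seen by few sensors, even if we allow $r$ sensors in place of $s$.

\begin{lemma}\label{lem:struct}
Assume (P1). Every $T\in W$ that is seen by at most $r$ sensors is a finite sum of maps $T^{\pi,\bv}$, with $\pi$ admissible and $\bv\in\ker\bM(z(\pi))$.
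\end{lemma}

\begin{proof}
Let $S$ be the set of sensors that see $T$. Let $\cE_S$ be $\cE$ together with the variables $y_a$ whose footprints are not contained in $S$. By the definition of the sensors, \eqref{eq:W1} holds for all $p\in\cE_S$.

Let $\cP_j\subseteq\cP$ consist of the polynomials that involve only layers $j,\dots,G$, so that $\cP_1=\cP$ and $\cP_{G+1}=\mathbb R$. Call an assignment of real values to the first few layers \emph{feasible} if it is a zero of every member of $\cE_S$ that involves only these layers.

For $j=1,\dots,G+1$, we construct a finite set $\Pi_j$ of feasible assignments to the layers before $j$, and linear maps $T_\pi:\cP_j\to\mathbb R^q$ for $\pi\in\Pi_j$, such that:
\begin{enumerate}
\item[(a)] $T(f)=\sum_{\pi\in\Pi_j}T_\pi\big(f(\pi,\cdot)\big)$ for all $f\in\cP$;
\item[(b)] $T_\pi\big(p(\pi,\cdot)f\big)=0$ for all $p\in\cE_S$ and $f\in\cP_j$ such that $\deg_ip+\deg_if\le D$ for every $i\ge j$.
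\end{enumerate}
For $j=1$, take the empty assignment and the map $T$. Now suppose that $j\le G$ and fix $\pi\in\Pi_j$.

\emph{Step 1: few variables of layer $j$ are free.}
Since $\pi$ is feasible, it chooses one label in each earlier slot, and the chosen footprints are disjoint subsets of $S$. Delete them from $S$. This leaves a set $S'$ with $|S'|\le r_j$.

Let $a$ be a label of layer $j$ whose footprint is not contained in $S'$. Then the footprint either leaves $S$ or meets the footprint of a label $a'$ chosen by $\pi$. In the first case take $p=y_a$, and in the second take $p=y_{a'}y_a$. In both cases $p\in\cE_S$ and $p(\pi,\cdot)=y_a$.

Let $\mathcal A$ consist of these variables $y_a$ and the entries of $\bH_jy^{(j)}-\mathbf c_j$. Each member of $\mathcal A$ equals $p(\pi,\cdot)$ for some $p\in\cE_S$ that has degree one in layer $j$ and involves no later layer. By (P1), the linear parts of the members of $\mathcal A$ have a common kernel of some dimension $d\le D-2$.

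Choose $d$ variables that form coordinates on this kernel, and call them free. Modulo the linear span of $\mathcal A$, every other variable of layer $j$ equals an affine function of the free ones. Fix these affine functions. For $\xi\in\{0,1\}^d$, let $y(\xi)$ be the assignment to layer $j$ that they give when the free variables equal $\xi$. Let $\chi_\xi$ be the multilinear polynomial in the free variables that is $1$ at $\xi$ and $0$ elsewhere on $\{0,1\}^d$. Its degree is $d$.

\emph{Step 2: $T_\pi$ splits.}
Let $g$ be a polynomial of degree at most $D$ in $y^{(j)}$. Substitute the affine functions for the variables that are not free, and then reduce the powers of the free variables by (E1). Neither operation raises the degree, and the result is $\sum_\xi g(y(\xi))\chi_\xi$. The difference between $g$ and the result is a sum of terms of two kinds:
\begin{itemize}
\item a member of $\mathcal A$ times a polynomial of degree at most $D-1$;
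\item a polynomial $y_a^2-y_a$ times a polynomial of degree at most $D-2$.
\end{itemize}
By (b), $T_\pi$ vanishes on the product of any such term with any $f\in\cP_{j+1}$. Define $T_{\pi,\xi}(f)=T_\pi(\chi_\xi f)$ for $f\in\cP_{j+1}$. Since the products $gf$ span $\cP_j$, we obtain
\begin{equation}\label{eq:split}
T_\pi(F)=\sum_{\xi}T_{\pi,\xi}\big(F(y(\xi),\cdot)\big)\qquad\text{for all }F\in\cP_j .
\end{equation}

\emph{Step 3: each term satisfies the equations.}
Take $p\in\cE_S$ and $f\in\cP_{j+1}$ with $\deg_ip+\deg_if\le D$ for every $i>j$. Since $\deg_jp+d\le D$, property (b) applies to $p$ and $\chi_\xi f$. Together with~\eqref{eq:split}, it gives
\[
0=T_\pi\big(p(\pi,\cdot)\chi_\xi f\big)=T_{\pi,\xi}\big(p(\pi,y(\xi),\cdot)f\big).
\]
This is (b) for the assignment $(\pi,y(\xi))$ and the map $T_{\pi,\xi}$. If $p$ involves no layer after $j$, it says that $p(\pi,y(\xi))\,T_{\pi,\xi}=0$. Hence $T_{\pi,\xi}=0$ unless $(\pi,y(\xi))$ is feasible. Let $\Pi_{j+1}$ be the set of the feasible assignments $(\pi,y(\xi))$, over all $\pi\in\Pi_j$. Property (a) follows from~\eqref{eq:split}, and the induction is complete.

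\emph{Step 4: the kernel condition.}
For $j=G+1$, property (a) reads $T(f)=\sum_\pi f(\pi)\bv_\pi$, where $\bv_\pi=T_\pi(1)$ and each $\pi\in\Pi_{G+1}$ is admissible. Given such a $\pi$, let $\chi$ be the product of the $G$ polynomials $\chi_\xi$ used in its construction. Then $\chi(\pi)=1$.

For any other $\pi'\in\Pi_{G+1}$, consider the first layer in which $\pi'$ differs from $\pi$. The two assignments have the same free variables in this layer, and different Boolean values on them. So $\chi(\pi')=0$. Since $\deg_j\chi\le D-2$ for all $j$, we may take $f=\chi$ in~\eqref{eq:W2}. This gives $\bM(z(\pi))\bv_\pi=0$.
\end{proof}

The degree $D$ does not depend on $\bM$. The matrix enters only in Step 4, after $T$ has been split into point evaluations. This is why the reduction can handle a rank condition of any size.

\subsection{The Reduction}\label{sec:reduction}

\begin{theorem}\label{thm:lower}
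Fix a regular regime and $a\ge0$. If Problem~\ref{pr:ssr} or Problem~\ref{pr:check}, restricted to $\bA=\bI$, can be solved in time $R^a\ell^{O(1)}$, then $\sigma\le a$.
\end{theorem}

\begin{proof}
Take $G$ so large that $\gamma<1$, and let $\bM(z)$ have $\nu$ variables. We may assume that $\nu$ is large. Choose the least $N$ in the range where the regime is defined such that $(1-\gamma)\log R_N\ge\nu$. By regularity,
\begin{equation}\label{eq:N}
\log R_N\le(1+o(1))\frac{\nu}{1-\gamma}.
\end{equation}
By Lemma~\ref{lem:par}, we can add unused variables so that there are $\nu_0$ of them.

\emph{Normalization.}
We run the procedure below $q$ times, after deleting the first $0,1,\dots,q-1$ columns of $\bM$. If any of these submatrices is degenerate at $z$, so is $\bM$. For a yes-instance, consider the last submatrix that is still a yes-instance. At every Boolean $z$, each of its nonzero kernel vectors has a nonzero first entry, since otherwise another column could be deleted. When analyzing yes-instances, we may thus assume that $\bM$ has this property. Its kernels then have dimension at most one.

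\emph{A list of systems.}
Draw the footprints, the matrices $\bH_j$, and weights $\omega_a$ as in Lemma~\ref{lem:iso}. The same draws are used in all $q$ runs. Construct the system for every choice of
\[
\mathbf c_1,\dots,\mathbf c_G\in\{1,\dots,N^2\}^{2w},\qquad \omega_0\in\{1,\dots,2|\cL|^2\}.
\]
By~\eqref{eq:par1}, the list has at most $2^{\Delta/G}N^{O(1)}$ members.

Call a member \emph{good} if exactly one admissible selection $\pi$ has $\bM(z(\pi))$ degenerate. Suppose that $\bM(z^*)$ is degenerate. With probability $1-o(1)$, both (P1) and (P2) hold. Take a selection that spells $z^*$, and let $\mathbf c_j$ be the value of $\bH_jy^{(j)}$ on it. Apply Lemma~\ref{lem:iso} to the family of all selections that have these values and make $\bM$ degenerate, and let $\omega_0$ be the minimum weight. We conclude that, with probability at least $1/2-o(1)$, property (P1) holds and the list has a good member.

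\emph{Using an algorithm for Problem~\ref{pr:check}.}
Run it on every member with $W\ne\{0\}$. We cut off each run at the time bound, and take the majority of polynomially many runs so that the total error is negligible. Answer yes if some member is declared not $s$-sparse observable.

A good member is not $s$-sparse observable, because it contains a nonzero state $T^{\pi,\bv}$. If $\bM$ is a no-instance and (P1) holds, then Lemma~\ref{lem:struct} shows that every member is $r$-sparse observable.

\emph{Using an algorithm for Problem~\ref{pr:ssr}.}
For each member, find a rational $T^0\in W$ with $T^0_1(1)=1$, and skip the member if there is none. Restrict the sensors to the state space
\[
W_0=\{T\in W:T_1(1)=0\},
\]
and let the measurements be $\bY_i=\bC_iT^0$.

Suppose that (P1) holds and the member is good. Let $\pi$ be its distinguished selection, and let $\bv$ span $\ker\bM(z(\pi))$ and have first entry $1$. Put $T^*=T^{\pi,\bv}$. By Lemma~\ref{lem:struct}, the elements of $W$ seen by at most $r$ sensors are the multiples of $T^*$. Since $T_1^*(1)=1$, none of them other than zero lies in $W_0$. The restricted system is therefore $r$-sparse observable. Moreover $\bx=T^0-T^*$ lies in $W_0$, and
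\[
\bY_i=\bC_i\bx+\bC_iT^*
\]
describes an attack on at most $s$ sensors. We thus have a valid input to Problem~\ref{pr:ssr}.

If $\bx'$ is any correct answer, then $T^0-\bx'$ is seen by at most $s$ sensors and its first component takes the value $1$ at the polynomial $1$. So $T^0-\bx'=T^*$, and we read off $\pi_a=T_1^*(y_a)$. When $W_0=\{0\}$ we simply take $\bx'=0$. We run the algorithm on all members, cutting it off at its time bound. We answer yes only if a recovered vector $z(\pi)$ is Boolean and makes $\bM$ degenerate.

\emph{Running time.}
In both cases, a constant number of repetitions of the whole procedure decides Problem~\ref{pr:bd}. The time is
\[
2^{\Delta/G}R^a(N\ell)^{O(1)}\le R^{a+1/G+o(1)}\ell^{O(1)},
\]
since $\log N=o(\Delta)$ and $\Delta\le\log R$. By~\eqref{eq:N}, $\sigma\le(a+1/G)/(1-\gamma)$. Letting $G\to\infty$ gives $\sigma\le a$.
\end{proof}

\section{SSR IS NO HARDER THAN BOOLEAN DEGENERACY}\label{sec:easy}

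For the converse, we index the sets tried by subset search with about $\log R$ bits, and write the test as one rank condition. The sets are built group by group, as in~\cite{Fomin}. No regularity is needed here.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$, Problems~\ref{pr:ssr} and~\ref{pr:check} can be solved in time $R^{\sigma+\varepsilon}\ell^{O(1)}$, for all $1\le s\le r<N$ and all system matrices.
\end{theorem}

\begin{proof}
Fix a large integer $G$ and let $m=\lceil\log R/(G\log N)\rceil$. Split each of the numbers $s$, $r-s$ and $N-r$ into $m$ integer parts that are as equal as possible. Taking partial sums gives numbers $s_\beta\le r_\beta\le N_\beta$, for $\beta=1,\dots,m$, with totals $s$, $r$ and $N$.

Consider $\varphi(x,y)=(x+y)\log(x+y)-x\log x-y\log y$. This function is homogeneous of degree one. For arguments in $[0,N]$, it changes by $O(\log N)$ when they change by at most $2$. At integer arguments it differs from $\log\binom{x+y}{x}$ by $O(\log N)$. Consequently, with absolute constants,
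\begin{equation}\label{eq:even}
\begin{aligned}
\log\binom{N_\beta}{s_\beta}&=\frac1m\log\binom Ns+O(\log N),\\
\log\binom{r_\beta}{s_\beta}&=\frac1m\log\binom rs+O(\log N).
\end{aligned}
\end{equation}
Put $R_\beta=\binom{N_\beta}{s_\beta}/\binom{r_\beta}{s_\beta}$ and $\nu_\beta=\lceil\log(NR_\beta)\rceil$. Then $2^{\nu_\beta}\le N^{G+O(1)}$, and $\nu=\sum_\beta\nu_\beta$ equals $\log R+O(m\log N)$.

\emph{The family of sets.}
Partition the sensors uniformly at random into groups of sizes $N_\beta$. In group $\beta$, draw a list of $2^{\nu_\beta}$ independent uniform subsets of size $r_\beta$. A vector $z\in\{0,1\}^\nu$ picks one subset from each list. Their union $S(z)$ has $r$ elements. Let $\iota_i(z)$ be $1$ if $i\notin S(z)$, and $0$ otherwise. This function depends only on the $\nu_\beta$ bits of the group of $i$, so it has a realization of polynomial size.

Fix a set $J$ of $s$ sensors. It has exactly $s_\beta$ elements in each group $\beta$ with probability $\prod_\beta\binom{N_\beta}{s_\beta}/\binom Ns$, which is at least $N^{-O(m)}$ by~\eqref{eq:even}. Given this, each entry of list $\beta$ contains these $s_\beta$ elements with probability $1/R_\beta$. The whole list fails with probability at most $e^{-N}$. Hence, with probability at least $N^{-O(m)}$, we have $J\subseteq S(z)$ for some $z$.

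\emph{Problem~\ref{pr:check}.}
Consider the equations $\iota_i(z)\,\cO_i\bx=0$ for all $i$. We implement each product by using the corresponding entry of $\cO_i\bx$ as the input of a realization of $\iota_i$. The auxiliary unknowns are determined by $\bx$. The resulting matrix is degenerate exactly when removing $S(z)$ destroys observability. This never happens for an $r$-sparse observable system. If removing $J$ destroys observability, it happens whenever $J\subseteq S(z)$.

\emph{Problem~\ref{pr:ssr}.}
Consistency with the sensors outside $S(z)$ does not certify an answer, so we must also count the disagreements. By $r$-sparse observability, the normal equations
\[
\sum_{i=1}^N\iota_i(z)\,\cO_i^T(\cO_i\bx-\tau\bY_i)=0
\]
have a unique solution $\bx=\tau\bx(z)$ for every Boolean $z$. Implementing the products as above, with $\tau$ as input, we obtain a realization of every entry of $\cO_i\bx(z)-\bY_i$. Lemma~\ref{lem:gain} then gives realizations of polynomial size for $\rho_i(z)=\|\cO_i\bx(z)-\bY_i\|_2^2$ and for
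\[
F(z)=\sum_{|I|=s+1}\ \prod_{i\in I}\rho_i(z).
\]
For $F$, use the graph with an edge carrying $1$ from $(i-1,c)$ to $(i,c)$ and an edge carrying $\rho_i$ from $(i-1,c)$ to $(i,c+1)$. Its source is $(0,0)$ and its sink is $(N,s+1)$.

As the $\rho_i$ are nonnegative, $F(z)=0$ exactly when $\bx(z)$ disagrees with at most $s$ sensors. This holds whenever $S(z)$ contains the attacked set. By Lemma~\ref{lem:gain}(2), finding a zero of $F$ is an instance of Problem~\ref{pr:bd}.

\emph{Running time.}
Take an algorithm for Problem~\ref{pr:bd} with exponent $a\le\min\{1,\sigma+\varepsilon/2\}$, and reduce its error by repetition. We apply it to $N^{O(m)}$ independently drawn families. The total time is
\[
N^{O(m)}2^{a\nu}\ell^{O(1)}=R^{a+O(1/G)}\ell^{O(1)},
\]
where the constant in $O(1/G)$ is absolute. It remains to take $G$ large.
\end{proof}

\section{CONNECTIONS WITH SATISFIABILITY AND GEOMETRIC MULTIPLICITY}\label{sec:conn}

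We first relate $\sigma$ to a more familiar problem.

\begin{proposition}\label{prop:sat}
For every $a>\sigma$, satisfiability of Boolean formulas, and of branching programs, with $\nu$ variables and length $\ell$ can be decided in time $2^{a\nu}\ell^{O(1)}$.
\end{proposition}

\begin{proof}
Write a formula with negations and conjunctions only. These are the operations $1-f$ and $fg$, so Lemma~\ref{lem:gain}(1) realizes the formula with a linear number of equations. The function computed by a deterministic branching program is a sum over paths of products of literals, and the same lemma applies. In either case, apply Lemma~\ref{lem:gain}(2) to $1-f$.
\end{proof}

The formulas here have arbitrary depth and size. The assumption that they admit no exponent below one is of the kind introduced in~\cite{AHVW}. It does not assert any hardness for formulas with clauses of bounded width.

\begin{corollary}\label{cor:opt}
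Suppose that, for every $\varepsilon>0$, formula satisfiability has no algorithm running in time $2^{(1-\varepsilon)\nu}\ell^{O(1)}$. Then, in every regular regime and for every $\varepsilon>0$, neither Problem~\ref{pr:ssr} nor Problem~\ref{pr:check} can be solved in time $R^{1-\varepsilon}\ell^{O(1)}$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:sat} gives $\sigma=1$, and Theorem~\ref{thm:main} applies.
\end{proof}

The next consequence is unconditional. It concerns the smallest redundancy that guarantees a unique state.

\begin{corollary}\label{cor:54}
Consider Problem~\ref{pr:ssr} with $r=2s$, where $s$ is part of the input. The infimum of the numbers $b\ge1$ such that it can be solved in time $b^N\ell^{O(1)}$ is $(5/4)^\sigma$.
\end{corollary}

\begin{proof}
Since $\binom{2s}{s}\ge4^s/(2s+1)$, the binomial theorem gives $R\le(N+1)(5/4)^N$. The upper bound follows from Theorem~\ref{thm:upper}. In the regular regime $s=\lfloor N/5\rfloor$, Stirling's formula gives $\log R=N\log(5/4)+O(\log N)$. The lower bound follows from Theorem~\ref{thm:lower}.
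\end{proof}

The constant $5/4$ is also known as the base of brute-force approximation within a factor of two~\cite{Esmer}. By Corollary~\ref{cor:54}, the intractability conjectured in~\cite{Mao} holds in exponential form if and only if $\sigma>0$.

\begin{example}
Suppose that a fifth of the sensors may be attacked. Enumerating the attacked sets takes about $1.649^N$ tests. For a $2s$-sparse observable plant, the optimal rate for reconstructing the state is $1.25^{\sigma N}$. Checking that the plant is $2s$-sparse observable is Problem~\ref{pr:check} with both parameters equal to $2s$. Its optimal rate is $\binom{N}{2s}^{\sigma}$, or about $1.960^{\sigma N}$. Thus, if $\sigma>0$, verifying the hypothesis is exponentially harder than reconstructing the state under it.
\end{example}

Our lower bound uses $\bA=\bI$. We finish by showing that all it needs from $\bA$ is one eigenvalue of large geometric multiplicity.

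\begin{proposition}\label{prop:mult}
Let $r\ge2s$. Suppose we are given an instance of Problem~\ref{pr:ssr} with system matrix $\bI_d$, and a rational matrix $\bA$ with an eigenvalue of geometric multiplicity at least $d$. In polynomial time, the instance can be reduced to one with system matrix $\bA$ and the same $N$, $s$ and $r$.
\end{proposition}

\begin{proof}
Let $\mu$ be the minimal polynomial of such an eigenvalue over $\mathbb Q$. It can be found by factoring the characteristic polynomial~\cite{LLL} and computing ranks. With $t$ acting as $\bA$, the rational kernel of $\mu(\bA)$ is a vector space over the field $\mathbb F=\mathbb Q[t]/(\mu)$. Its dimension is the geometric multiplicity. Choose $d$ vectors in it that are independent over $\mathbb F$, and let $\psi$ be the $\mathbb Q$-linear map that sends the standard basis of $\mathbb Q^d$ to them.

For a subspace $Z\subseteq\mathbb Q^d$, let $\widehat Z$ be the $\mathbb F$-span of $\psi(Z)$. It is $\bA$-invariant and is a copy of $Z\otimes\mathbb F$. The map $Z\mapsto\widehat Z$ is therefore injective and preserves intersections. Put $Z_i=\ker\bC_i$, and let the new sensor $i$ be a matrix with kernel $\widehat Z_i$. By invariance, $\widehat Z_i$ is also the kernel of its observability matrix. Hence the new system is $r$-sparse observable.

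Choose $\bx_i$ with $\bC_i\bx_i=\bY_i$. If there is none, sensor $i$ is attacked, and we take $\bx_i=0$. Let the new sensor $i$ report the outputs of the initial state $\psi(\bx_i)$. If $\bx$ is the original state, then $\bx-\bx_i\in Z_i$ for every unattacked sensor. So $\psi(\bx)$ agrees with all but at most $s$ new sensors. It is the unique answer because $r\ge2s$, and it determines $\bx$.
\end{proof}

\section{CONCLUSION}\label{sec:concl}

With vector-valued sensors and in every regular regime, reconstructing the state and verifying sparse observability have the same optimal exponent $\sigma$ when measured against subset search. Any improvement on that search is an improvement on enumeration for Boolean degeneracy, and conversely. The results of~\cite{Mao} show that geometric multiplicity one removes the search entirely. Proposition~\ref{prop:mult} shows that a single eigenvalue whose multiplicity is a sufficiently large polynomial can bring all of it back.

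The lower bound is a worst-case statement. The state and output dimensions in our reduction are polynomials whose degree grows as the exponent approaches $\sigma$. It therefore leaves room for faster algorithms when every sensor is scalar, or when the geometric multiplicities are at most linear in $N$. The optimal exponent in those cases remains open, as does the value of $\sigma$.

\end{document}
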